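\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newenvironment{informal}[1]{\par\medskip\noindent\textbf{#1 (informal).}\ \itshape}{\par\medskip}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\topdeg}{\operatorname{topdeg}}

\begin{document}
\title{The Width of Circuits and Top-Degrees\\ in Algebraic Matroids with Graph Symmetry}
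\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kir\'aly, Rosen and Theran proved that, under row and column symmetry, the number of rows bounds the number of columns of (a) a circuit of a matroid and (b) a minimal top-degree of a prime ideal. Their proof of (b) uses Noetherianity and gives no estimate. We determine how these bounds grow.

For (a), we show that their bound is attained in every one-sided bipartite graph matroid limit that is not free and has positive average rank.

For (b), we show that in a prime ideal of an $\NN\times\NN$ matrix that is stable under row and column permutations, a minimal top-degree with $k$ rows has $O(k)$ columns, and even $O(k)$ nonzero entries. The constant is explicit and the order is optimal. For a prime ideal on $m$ rows that is only stable under column permutations, and whose circuit polynomials have degree at most $\Delta$, we bound the number of columns by $(\Delta+1)^{6\cdot 2^m}$. For large $m$ we construct examples with more than $(\Delta+1)^{2^{m/13}}$ columns, although none of their circuits has more than two.
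\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Relations in a Wide Matrix}
The entries of a low-rank matrix satisfy polynomial relations, and so do the squared distances between two sets of points. In both cases the relations form a prime ideal $\fP$ that is unchanged when rows or columns are permuted. A relation can be used to solve for a missing entry. Its support says which entries must be known, and its degree in the missing entry bounds the number of solutions.

The \emph{top-degree} of a polynomial is the matrix of its degrees in the individual variables, so it records both pieces of information. The relations that cannot be improved in any variable without a loss in another are those of entrywise minimal top-degree. They include the relations of minimal support, whose supports are the \emph{circuits} of the algebraic matroid of $\fP$.

\subsection{From Finiteness to Growth}
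Let $w_\fP(k)$ be the largest number of columns of a minimal top-degree with at most $k$ rows. Kir\'aly, Rosen and Theran proved two finiteness theorems in this setting. The first \cite[Theorem 4.3]{KRT} holds for all matroids on $[m]\times\NN$ with row and column symmetry. If the first $n$ columns have rank $\rho n+\beta$ for large $n$, then a circuit has at most $\beta+1$ columns. The second \cite[Theorem 5.2]{KRT} says that $w_\fP(k)$ is finite. It leaves open the question
\begin{center}
\emph{How fast does $w_\fP(k)$ grow, and is it controlled by the circuits?}
\end{center}

\subsection{Main Contributions}
\begin{itemize}
\item We prove that $w_\fP(k)=O(k)$ for every prime ideal of an $\NN\times\NN$ matrix with row and column symmetry, over any field. For matrix completion and bipartite rigidity the constant is polynomial in the rank or dimension.
\item Under column symmetry alone, we give an explicit bound for $w_\fP$ in terms of the degrees of the circuit polynomials. It is doubly exponential in the number of rows, and we show that this is unavoidable.
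\item We show that the circuit bound $\beta+1$ is the exact maximum for each matroid with $0<\rho<m$, algebraic or not.
\end{itemize}

\subsection{Context and Novelty}

\subsubsection{Matroid Theory}
Rank functions of symmetric matroids were studied by Kalai \cite{Kalai} and, more recently, by Garamv\"olgyi \cite{Gar}. For the determinantal matroid, the circuit bound was shown to be attained in \cite[Section 6.2]{KRT}, using a move justified by specializing parameters; see \cite{NT} for later work on that matroid. Our move is modelled on the edge split of rigidity theory. The ordinary edge split does not preserve independence in all symmetric matroids on complete graphs \cite{Gar}. The bipartite version used here needs no hypothesis beyond symmetry.

\subsubsection{Symmetric Ideals}
The proof of \cite[Theorem 5.2]{KRT} rests on Noetherianity up to symmetry \cite{AH,HS}. Explicit bounds are available for toric ideals, through Graver complexity \cite{SS,HoS}. We know of no earlier bound on $w_\fP$ for general prime ideals. Symmetric prime ideals contain alternants, that is, generalized Vandermonde determinants; see \cite{NS} for one row and \cite[Corollary 8.4]{Alt} for several. We use a version of this known fact that keeps track of the exponents, and include its short proof.

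\subsubsection{Degree Bounds}
Circuit polynomials go back to Dress and Lov\'asz \cite{DL}, and Mali\'c and Streinu \cite{MS} have computed many of them for plane rigidity. Their degrees are controlled by B\'ezout's inequality. Our examples show that other minimal top-degrees can be far larger. The upper bounds adapt three classical counting arguments: Perron's construction of an annihilating polynomial \cite{Perron}, the pigeonhole bound of Eisenbrand and Shmonin for supports of integer solutions \cite{ES}, and Siegel's lemma over function fields. The lower bound borrows the repeated squaring of Mayr and Meyer \cite{MM}. Here it must be carried out inside a prime ideal, and without creating any smaller relation.

\subsection{A Reading Guide to the Main Theorems}
Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:circuits} is purely combinatorial.

\begin{informal}{Theorem \ref{Thm:circuit}}
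If $0<\rho<m$, the widest circuit has exactly $\beta+1$ columns.
\end{informal}

Section \ref{sec:upper} bounds top-degrees by studying the relations that one column satisfies over the field generated by the others.

\begin{informal}{Theorem \ref{Thm:one}}
If $\fP$ has $m$ rows, is stable under column permutations, and has circuit polynomials of degree at most $\Delta$ in each variable, then $w_\fP(m)\le(\Delta+1)^{6\cdot2^m}$.
\end{informal}

\begin{informal}{Theorem \ref{Thm:two}}
If $\fP$ has infinitely many rows and is also stable under row permutations, then a minimal top-degree with $k$ rows has $O(k)$ nonzero entries. Apart from degenerate cases, $w_\fP(k)=\Theta(k)$.
\end{informal}

Section \ref{sec:lower} shows that the first of these two bounds has the right form.

\begin{informal}{Theorem \ref{Thm:lower}}
For large $m$ there are ideals as in Theorem \ref{Thm:one} with $\beta=1$ and $w_\fP(m)>(\Delta+1)^{2^{m/13}}$.
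\end{informal}

\section{Prime Ideals and their Symmetries}\label{sec:prelim}

\subsection{Preliminaries}

\begin{Not}
We write $\NN=\{1,2,\dots\}$ and $K_{k,n}=[k]\times[n]$. A \emph{degree vector} is a finitely supported vector of nonnegative integers. Degree vectors are compared entrywise, and we put
\[
|d|=\sum_i d_i,\qquad N(d)=\prod_i(d_i+1).
\]
Thus $N(d)$ is the number of monomials with exponent at most $d$. The rows and columns of a set of positions, or of a matrix of degrees, are those that it, or its support, meets.
\end{Not}

\begin{Def}
Consider a prime ideal in a polynomial ring over a field. A set of variables is \emph{independent} if no nonzero element of the ideal involves only those variables. This defines a matroid. The elements of the ideal in the variables of a circuit are the multiples of one irreducible polynomial, the \emph{circuit polynomial} \cite[Lemma 5.6]{KRT}. The \emph{top-degree} $\topdeg f$ of $f\neq0$ is its vector of degrees in the individual variables. A \emph{minimal top-degree} of the ideal is a minimal element among the top-degrees of its nonzero members.
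\end{Def}

Three facts follow directly from the definition.
\begin{itemize}
\item[(T1)] The top-degree of a circuit polynomial is minimal.
\item[(T2)] Eliminating variables retains exactly those circuit polynomials and minimal top-degrees that are supported on the remaining variables.
\item[(T3)] If $d$ is a minimal top-degree, $d'\le d$ and $d'\ne d$, then the monomials with exponent at most $d'$ are linearly independent modulo the ideal.
\end{itemize}

\begin{Def}
Let $K$ be a field, let $I=[m]$ or $I=\NN$, and let $\fP\subset K[X_{ij}:i\in I,\,j\in\NN]$ be an ideal. It is \emph{column-stable}, or \emph{row-stable}, if it is invariant under all permutations of the second, or first, index. Its \emph{width function} $w_\fP(k)$ is the supremum of the number of columns over its minimal top-degrees with at most $k$ rows.
\end{Def}

Column-stability is the symmetry that the proof of \cite[Theorem 5.2]{KRT} uses.

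\subsection{The Column Ideal}
Let $\fP$ be a nonzero column-stable prime ideal. Let $L$ be the fraction field of the quotient ring, $\xi_{ij}\in L$ the image of $X_{ij}$, and $\xi_j^u=\prod_i\xi_{ij}^{u_i}$. We define $X_j^u$ likewise. Column permutations act on $L$ by automorphisms.

\begin{Def}
Let $F=K(\xi_{ij}:i\in I,\ j\ge2)$. The \emph{column ideal} of $\fP$ is the prime ideal
\[
\fQ=\{f\in F[Y_i:i\in I]\;:\;f(\xi_1)=0\}.
\]
We write $\rho$ for the rank of its matroid.
\end{Def}

\begin{Lem}\label{Lem:alt}
Let $U$ be a finite set of degree vectors. The elements $\xi_1^u$, $u\in U$, are linearly dependent over $F$ if and only if the matrix $(\xi_j^u)_{u\in U,\,j\in\NN}$ has rank less than $\#U$. In that case there are distinct $u_0,\dots,u_q\in U$ with the following property. For each column $j$ and each set $J$ of $q$ other columns,
\begin{equation}\label{eq:alt}
\sum_{a=0}^q c_a(\xi)\,\xi_j^{u_a}=0\quad\text{and}\quad c_0(\xi)\ne0,
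\end{equation}
where the $c_a$ are the signed maximal minors of $(X_{j'}^{u_a})_{0\le a\le q,\ j'\in J}$.
\end{Lem}
\begin{proof}
The coefficients of a relation over $F$ involve finitely many columns. By symmetry, the same relation holds with column $1$ replaced by any column not among them. So one maximal minor of the matrix vanishes, and by symmetry all do.

Conversely, let $u_0,\dots,u_q$ index a minimal dependent set of rows of the matrix. Some $q\times q$ minor on the rows $u_1,\dots,u_q$ is nonzero, so all of them are. Expanding the vanishing minor on the columns $J\cup\{j\}$ along column $j$ gives \eqref{eq:alt}. For $j=1$ this is a relation over $F$.
\end{proof}

\begin{Lem}\label{Lem:col}
\begin{itemize}
\item[(i)] Each nonzero column of a minimal top-degree of $\fP$ is the top-degree of a nonzero element of $\fQ$. In particular $\fQ\neq0$.
\item[(ii)] Each minimal top-degree of $\fQ$ is a column of a minimal top-degree of $\fP$.
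\item[(iii)] If the circuit polynomials of $\fP$ have degree at most $\Delta$ in each variable, so do those of $\fQ$.
\end{itemize}
\end{Lem}
\begin{proof}
(i) We may assume that the column is the first. Write a polynomial of $\fP$ with the given top-degree as $\sum_u f_uX_1^u$, where the $f_u$ do not involve column $1$. By (T3), no nonzero $f_u$ lies in $\fP$. So $\sum_u f_u(\xi)Y^u$ is the required element.

(ii) Let $f\in\fQ$ have minimal top-degree $d$, and let $U$ be its set of exponents. By Lemma \ref{Lem:alt}, the nonzero polynomial $\det(X_j^u)_{u\in U,\,j\le\#U}$ lies in $\fP$. Take a minimal top-degree below its top-degree. Each of its nonzero columns is at most $d$, and so equals $d$ by (i).

(iii) Let $C_0$ be a circuit of $\fQ$. Choose a minimal set $S$ of positions outside column $1$ such that the $\xi_{i1}$, $i\in C_0$, are algebraically dependent over the entries in $S$. Then $S\cup(C_0\times\{1\})$ is a circuit of $\fP$. In its circuit polynomial, substitute $\xi$ for the variables in $S$. The result is nonzero because $S$ is independent, and it is a multiple of the circuit polynomial of $C_0$.
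\end{proof}

\begin{Rem}\label{Rem:elem}
Suppose that $\fP$ is also row-stable. Then the matroid of $\fQ$ is uniform, $\rho$ is finite, and the circuits of $\fQ$ are the $(\rho+1)$-sets. The determinant in the proof of (ii) shows that some $K_{\rho+1,n}$ is dependent. By (i) and (T1), a circuit inside it has full columns. This rectangle is the \emph{elementary circuit} of \cite{KRT}. The substitution in (iii) shows that the degrees of its circuit polynomial alone bound those of all circuit polynomials of $\fQ$.
\end{Rem}

\section{Limit Matroids and their Widest Circuits}\label{sec:circuits}

\subsection{Average Rank and Thin Sets}
A \emph{one-sided bipartite graph matroid limit} is a finitary matroid $\calM$ on $[m]\times\NN$ that is invariant under row and column permutations. By submodularity and symmetry, the increments $\rk K_{k,n+1}-\rk K_{k,n}$ are non-increasing in $n$. Their limit for $k=m$ is the \emph{average rank} $\rho$. For the matroid of a prime ideal, this agrees with the $\rho$ defined above. In this section we assume $0<\rho<m$; the case $\rho=m$ is the free matroid.

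Contracting all other columns leaves a uniform matroid of rank $\rho$ on a given column. This gives the following fact from \cite[Section 4.3]{KRT}.
\begin{itemize}
\item[(B)] If a finite set has at most $\rho$ elements in some column, none of them lies in a circuit of that set.
\end{itemize}
For $\rho\le k\le m$, the sequence $\rk K_{k,n}-\rho n$ is non-decreasing by (B). It is bounded by the sequence for $k=m$, which is eventually constant. Let $\beta_k$ be its eventual value. Then $\beta_\rho=0$, and $\beta_m$ is the number written $\alpha-\rho\kappa$ in \cite[Theorem 4.3]{KRT}.

\begin{Def}
A finite set is \emph{thin} if each of its columns has exactly $\rho+1$ elements. The \emph{type} of such a column is its set of rows. We write $S+T$ for $S$ with a new column of type $T$, and $S+cT$ if there are $c$ such columns.
\end{Def}

By (B), a circuit contained in a thin set is a union of columns.

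\begin{Lem}\label{Lem:add}
Let $\rho<k<m$ and let $S$ be an independent thin set on the rows $[k]$. Add at most $\beta_{k+1}-\beta_k$ columns whose types lie in $[k+1]$ and contain $k+1$. Then the result is independent.
\end{Lem}
\begin{proof}
For large $n$, contracting $K_{k,n}$ in $K_{k+1,n}$ leaves a matroid of rank $\beta_{k+1}-\beta_k$ on row $k+1$. It is uniform by column symmetry. So no circuit of the new set meets row $k+1$. Such a circuit would then avoid the new columns and lie in $S$.
\end{proof}

\begin{Lem}\label{Lem:span}
Suppose that a thin set $S$ contains a circuit with columns of types $T_1$ and $T_2$, where $\#(T_1\cap T_2)=\rho$. Then $\rk(S+T)\le\rk S+\rho$ for every type $T\subseteq T_1\cup T_2$.
\end{Lem}
\begin{proof}
Contract $S$ and consider the matroid left on a new column. In it, $T_1\cap T_2$ is independent by (B). Moving a column of the circuit to the new position shows that $T_1$ and $T_2$ are dependent. Both therefore lie in the closure of $T_1\cap T_2$, and so does $T$.
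\end{proof}

\subsection{Splitting a Column}

\begin{Thm}\label{Thm:circuit}
Let $\calM$ be a one-sided bipartite graph matroid limit with $0<\rho<k\le m$. The largest number of columns of a circuit with at most $k$ rows is exactly $\beta_k+1$.
\end{Thm}
\begin{proof}
The upper bound is \cite[Theorem 4.3]{KRT}: by (B), a circuit $C$ with $\ell$ columns satisfies $(\rho+1)\ell-1\le\rk C\le\rho\ell+\beta_k$. We construct a thin circuit on the rows $[k]$ with $\beta_k+1$ columns, by induction on $k$.

For $k=\rho+1$, the increments of $\rk K_{k,n}$ equal $\rho+1$ for the first $\beta_k$ columns and $\rho$ afterwards. So $K_{k,\beta_k+1}$ is a circuit.

Now let $C$ be such a circuit for some $k<m$, and put $c=\beta_{k+1}-\beta_k$. If $c=0$ we keep $C$. Otherwise write $C=C_0+T$. As $\rho\geq1$, there are distinct $i_1,i_2\in T$. Let $T_a=(T\setminus\{i_a\})\cup\{k+1\}$ for $a=1,2$, and put
\[
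C'=C_0+cT_1+T_2 .
\]
This set has $\ell=\beta_{k+1}+1$ columns and more than $\rho\ell+\beta_{k+1}$ elements, so it is dependent. By Lemma \ref{Lem:add}, every circuit in $C'$ contains all $c+1$ new columns.

Suppose that such a circuit misses a column of $C_0$. Let $C_1$ be $C_0$ without that column, and let $S=C_1+cT_1+T_2$. Then $S$ is dependent, and Lemma \ref{Lem:span} gives
\[
\rk(S+T)\le\#S-1+\rho=\#(S+T)-2 .
\]
On the other hand, $C_1+T$ is a proper subset of $C$, so $C_1+T+cT_1$ is independent by Lemma \ref{Lem:add}. By (B) it stays independent when $\rho$ elements of the column of type $T_2$ are added. Hence $\rk(S+T)\ge\#(S+T)-1$, a contradiction. So $C'$ is a circuit.
\end{proof}

\begin{Rem}
The hypothesis $\rho>0$ is needed. If the rank of a set is its number of rows, then $\rho=0$ and $\beta_k=k$, but every circuit has two columns.
\end{Rem}

\section{Upper Bounds for Top-Degrees}\label{sec:upper}

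\subsection{Counting Monomials}
Each short relation lowers the dimension of a space of monomials by a constant factor. If the coefficients of all the relations depend on few quantities, the savings soon exceed the cost of clearing denominators.

\begin{Lem}\label{Lem:count}
Let $L'/F'$ be a field extension, let $M\ge2$ and $E,W\ge1$ be integers, and let $\eta\in (L')^W$. For $j=1,\dots,n$ let $\mu_{j,0},\dots,\mu_{j,q_j}\in L'$, with $q_j<M$, satisfy
\[
\sum_{a=0}^{q_j}c_{j,a}(\eta)\,\mu_{j,a}=0,\qquad c_{j,0}(\eta)\ne0 .
\]
Here the $c_{j,a}$ are polynomials over $F'$ of top-degree at most $h_j$, where $|h_j|\le E$. If the $\prod_j(q_j+1)$ products $\prod_j\mu_{j,a_j}$ are linearly independent over $F'$, then
\[
n<2MW\ln(ME).
\]
\end{Lem}
\begin{proof}
Put $h=\sum_jh_j$ and multiply all the products by $\prod_jc_{j,0}(\eta)$. They remain independent. By the relations, they now lie in the span of the elements $\eta^v\prod_j\mu_{j,a_j}$ with $v\le h$ and all $a_j\ge1$. Hence $\prod_j(q_j+1)\le N(h)\prod_jq_j$.

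In particular $q_j\geq1$, and $\ln(1+1/q_j)\ge1/M$. The inequality of arithmetic and geometric means gives $N(h)\le(1+nE/W)^W$. With $y=nE/W$ and $A=ME>1$, we obtain $y\le A\ln(1+y)$. This fails at $y=2A\ln A$, since $1+2A\ln A<A^2$. As $y/\ln(1+y)$ is increasing, $y<2A\ln A$.
\end{proof}

\begin{Prop}\label{Prop:width}
Let $\fP$ be a nonzero column-stable prime ideal and let $M\ge2$ be an integer. Suppose that each minimal top-degree $d$ of the column ideal $\fQ$ satisfies $|d|\le M$ and belongs to an element of $\fQ$ with at most $M$ terms. Then
\[
w_\fP(k)\le1+6kM^2\ln M .
\]
The hypothesis holds in particular if $N(d)\le M$ for all such $d$.
\end{Prop}
\begin{proof}
Let $D$ be a minimal top-degree supported in $k$ rows, with nonzero columns $D_1,\dots,D_{n+1}$. By Lemma \ref{Lem:col}(i), each $D_j$ dominates a minimal top-degree $d_j$ of $\fQ$. Fix $M-1$ further columns, and let $\eta$ consist of their $W=k(M-1)$ entries in the $k$ rows.

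For $j\le n$, Lemma \ref{Lem:alt} gives a relation \eqref{eq:alt} between at most $M$ monomials $\xi_j^u$ with $u\le d_j$. Its coefficients are polynomials in $\eta$ whose top-degree in each of the fixed columns is at most $d_j$. Column $n+1$ is not used, so the products of these monomials are linearly independent over $K$ by (T3). Lemma \ref{Lem:count} with $E=M^2$ gives $n<6kM^2\ln M$.
\end{proof}

\subsection{Top-Degrees in Finitely Many Variables}
The next statement involves no symmetry. We will apply it to the column ideal.

\begin{Prop}\label{Prop:finite}
Let $F$ be any field and $\fQ\subset F[Y_1,\dots,Y_m]$ a prime ideal of dimension $\rho<m$. Suppose that its circuit polynomials have degree at most $\Delta$ in each variable. Then each minimal top-degree $d$ of $\fQ$ satisfies
\[
N(d)\le(\Delta+1)^{(2(m-\rho)+1)2^\rho}\le(\Delta+1)^{3\cdot2^{m-1}} .
\]
\end{Prop}
\begin{proof}
Let $y_i$ be the image of $Y_i$ in the fraction field $L'$ of the quotient ring, and put $s=m-\rho$. The set $\{i:d_i>\Delta\}$ is independent, since a circuit in it would give a top-degree strictly below $d$. Extend it to a basis $B$. Renumber so that $B=\{s+1,\dots,m\}$ and $d_{s+1}\le\dots\le d_m$. Put $h=s\Delta^2$ and $N_k=\prod_{i\le k}(d_i+1)$. We claim that
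\begin{equation}\label{eq:step}
d_{k+1}\le h(N_k-1)\qquad(s\le k<m).
\end{equation}

Let $T=\{k+1,\dots,m\}$. As $T$ is independent, an element of $\fQ$ of top-degree $d$ gives a linear dependence over $F(y_T)$ among the $N_k$ monomials in $y_1,\dots,y_k$ with exponent at most $(d_1,\dots,d_k)$. Choose a minimal dependent subfamily $\mu_0,\dots,\mu_R$. Its relation $\sum_ac_a\mu_a=0$ is unique up to a factor, and we take the $c_a\in F[y_T]$ without a common divisor. We will show that the $c_a$ have degree at most $hR$ in each $y_i$ with $i\in T$. Since $R\le N_k-1$, a failure of \eqref{eq:step} would then give a top-degree strictly below $d$.

Fix $i\in T$ and write $\tau=y_i$, $F_1=F(y_{T\setminus\{i\}})$ and $F_2=F(y_{B\setminus\{i\}})$. Then $L'/F_2$ is a function field of one variable. Recall that the polar divisor $(x)_\infty$ of a transcendental $x$ has degree $[L':F_2(x)]$, and that the Riemann--Roch space $\mathcal L(A)$ is zero if $\deg A<0$ \cite[Chapter 1]{Sti}.

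Let $e\le s$. If $y_e$ is algebraic over $F_2$, it has no poles. Otherwise the circuit in $B\cup\{e\}$ contains $i$, and its polynomial gives $[F_2(y_e,\tau):F_2(y_e)]\le\Delta$. Hence $[L':F_2(y_e)]\le\Delta\,[L':F_2(\tau)]$. Since $d_e\le\Delta$, the divisors
\[
Z=(\tau)_\infty,\qquad A=\sum_{e\le s}d_e\,(y_e)_\infty
\]
satisfy $\deg A\le h\deg Z$. All the $\mu_a$ lie in $\mathcal L(A)$.

Let $V$ be the $F_1(\tau)$-span of the $\mu_a$, which has dimension $R$. Consider the $F_1$-spaces $V_n=V\cap\mathcal L(A+nZ)$, which vanish for $n<-h$. Any $v_0,\dots,v_R\in V_n$ satisfy a nontrivial relation $\sum_ap_a(\tau)v_a=0$ with $p_a\in F_1[\tau]$. Let $\delta$ be the largest degree of the $p_a$, and let $\lambda_a$ be the coefficient of $\tau^\delta$ in $p_a$. Then
\[
\sum_a\lambda_av_a=\sum_a\bigl(\lambda_a-\tau^{-\delta}p_a(\tau)\bigr)v_a
\]
lies in $V_{n-1}$: use the right side at the poles of $\tau$, and the left side at all other places. So $\dim V_n/V_{n-1}\le R$, and $\dim V_n\le R(n+h+1)$ for $n\ge0$.

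For $n=hR$ this is less than $(R+1)(n+1)$. So the elements $\tau^j\mu_a\in V_n$ with $0\le j\le n$ are dependent over $F_1$. This gives a relation among the $\mu_a$ with coefficients in $F_1[\tau]$ of degree at most $hR$. The $c_a$ are coprime in $F_1[\tau]$ by Gauss's lemma, so this relation is a polynomial multiple of $(c_a)$. This proves \eqref{eq:step}.

It follows that $hN_{k+1}\le(hN_k)^2$, and so $N(d)\le(hN_s)^{2^\rho}$. Finally,
$hN_s\le s\Delta^2(\Delta+1)^s\le(\Delta+1)^{2s+1}$, and $(2s+1)2^{m-s}\le3\cdot2^{m-1}$.
\end{proof}

\subsection{One-Sided Limits}

\begin{Thm}\label{Thm:one}
Let $\fP\subset K[X_{ij}:i\in[m],\,j\in\NN]$ be a nonzero column-stable prime ideal whose circuit polynomials have degree at most $\Delta$ in each variable. With $M=(\Delta+1)^{(2(m-\rho)+1)2^\rho}$,
\[
w_\fP(m)\le1+6mM^2\ln M\le(\Delta+1)^{6\cdot2^m}.
\]
If $\fP$ is also row-stable, it suffices that $\Delta$ bounds the degrees of the polynomial of the elementary circuit.
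\end{Thm}
\begin{proof}
By Lemma \ref{Lem:col}(iii), or by Remark \ref{Rem:elem} in the row-stable case, Proposition \ref{Prop:finite} applies to the column ideal. Proposition \ref{Prop:width} then gives the first inequality. For the second, use $1+6mM^2\ln M\le3mM^3$, together with $M\le(\Delta+1)^{3\cdot2^{m-1}}$ and $3m\le2^{3\cdot2^{m-1}}$.
\end{proof}

\subsection{Two-Sided Limits}
When the rows are infinite in number and can be permuted, the minimal top-degrees of the column ideal have bounded size. We write $\rho'$ for the analogue of $\rho$ with rows and columns exchanged.

\begin{Thm}\label{Thm:two}
Let $\fP\subset K[X_{ij}:i,j\in\NN]$ be a nonzero prime ideal that is row-stable and column-stable.
\begin{itemize}
\item[(i)] There is a constant $c$ such that every minimal top-degree with $k$ rows has at most $ck$ nonzero entries. In particular $w_\fP(k)\le ck$.
\item[(ii)] If $\rho,\rho'\ge1$, then $w_\fP(k)\ge\rho'(k-\rho)+1$ for all $k>\rho$.
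\end{itemize}
The constant is given by \eqref{eq:const} and \eqref{eq:two} below, in terms of two polynomials of $\fP$.
\end{Thm}
\begin{proof}
(i) Let $a$ be the least positive integer that is an entry of a minimal top-degree of $\fP$. Choose $\psi\in\fP$ of minimal top-degree that has degree $a$ in some variable, which we call distinguished. By (T3), the leading coefficient of $\psi$ in that variable is not in $\fP$. Choose $v\ge1$ such that $\psi$ involves at most $v+1$ rows and at most $v+1$ columns, and put $E=|\topdeg\psi|$. Let $\Delta$ bound the degrees of the polynomial of the elementary circuit. Define
\begin{equation}\label{eq:const}
\gamma=2(a+1)\ln\bigl((a+1)E\bigr),\qquad M=(\Delta+1)^{2^{\lceil\gamma v\rceil+1}} .
\end{equation}
We show that a minimal top-degree $D$ with $k$ rows, $\ell$ columns and support $S$ satisfies
\begin{equation}\label{eq:two}
\ell\le1+6kM^2\ln M,\qquad \#S<1+\gamma v(v+k+\ell).
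\end{equation}

First let $d$ be a minimal top-degree of $\fQ$ with $s$ nonzero entries. By Lemma \ref{Lem:col}(ii) they are all at least $a$. Fix $v$ rows outside the support of $d$, and let $\eta$ be their entries in column $1$. For each $i$ in the support, permute $\psi$ so that its distinguished variable is $X_{i1}$ and its other rows are among the fixed ones. This gives a relation between $\xi_{i1}^a,\dots,\xi_{i1},1$. Its coefficients are polynomials in $\eta$ over $F$, and the first of them does not vanish at $\eta$. Omit one $i$. For the other $s-1$ indices, the products of these powers are linearly independent over $F$ by (T3). Lemma \ref{Lem:count} gives $s-1<\gamma v$.

Thus $s\le\lceil\gamma v\rceil$. Eliminate from $\fQ$ all variables outside the support of $d$. By (T2), Remark \ref{Rem:elem} and Proposition \ref{Prop:finite}, we get $N(d)\le M$. Proposition \ref{Prop:width} now gives the first inequality in \eqref{eq:two}.

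For the second, fix a set $I_0$ of $v$ rows and a set $J_0$ of $v$ columns that $S$ does not meet. For $(i,j)\in S$, place $\psi$ on $(I_0\cup\{i\})\times(J_0\cup\{j\})$ with distinguished variable $X_{ij}$. The other variables of all these copies lie in one set of $W=v(v+k+\ell)$ positions; let $\eta$ be the entries there. All nonzero entries of $D$ are at least $a$. So after omitting one element of $S$, (T3) lets us apply Lemma \ref{Lem:count} over $K$ to the powers $\xi_{ij}^a,\dots,1$. It gives $\#S-1<\gamma W$.

(ii) The relation \eqref{eq:alt} uses only rows that occur in $U$. So the restriction of the matroid to $k>\rho$ rows has average rank $\rho$. Any $\rho'$ entries of a row are algebraically independent over the other rows, so $\beta_{i+1}-\beta_i\ge\rho'$ for $i\ge\rho$. Hence $\beta_k\ge\rho'(k-\rho)$, and the claim follows from Theorem \ref{Thm:circuit} and (T1).
\end{proof}

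\begin{Rem}
Noetherianity up to symmetry holds for all stable ideals, but no rate of growth holds in that generality. Given any $f:\NN\to\NN$, let $G_k$ be a cycle on $k\ge2$ rows and $k$ columns, with $f(k)$ further columns attached to one row. Each $G_k$ has a unique cycle, so none contains a copy of another. The squarefree monomials of all copies of the $G_k$ generate a stable radical ideal with $w(k)\ge k+f(k)$.
\end{Rem}

We now apply the bounds to the two running examples of \cite{KRT}, over $\mathbb C$ and for $k>r\ge1$. In both, the entries of any $r$ rows are algebraically independent. By Lemma \ref{Lem:alt}, every nonzero element of $\fQ$ therefore involves at least $r+1$ variables.

\paragraph{Determinantal matroids}
\begin{Cor}
For the ideal $\fP$ of $(r+1)\times(r+1)$ minors,
\[
r(k-r)+1\le w_\fP(k)\le1+6k(r+1)^2\ln(r+1).
\]
\end{Cor}
\begin{proof}
Expanding a minor gives a linear form of $\fQ$ in any $r+1$ variables. These forms account for all minimal top-degrees of $\fQ$. So Proposition \ref{Prop:width} applies with $M=r+1$, and Theorem \ref{Thm:two}(ii) applies with $\rho=\rho'=r$.
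\end{proof}
The lower bound in this corollary is the one in \cite[Section 6.2]{KRT}.

\paragraph{Bipartite rigidity matroids}
\begin{Cor}
For the ideal $\fP$ of relations among the squared distances $\|p_i-q_j\|^2$ in dimension $r$, and $M=\binom{r+3}{2}$,
\[
r(k-r)+1\le w_\fP(k)\le1+6kM^2\ln M .
\]
\end{Cor}
\begin{proof}
On any $r+1$ rows, the Cayley--Menger determinant of the corresponding points $p_i$ and of $q_j$ is a nonzero quadratic relation for column $j$. On any $r+2$ rows there is an affine linear relation, because the functions $q\mapsto\|p_i-q\|^2$ and the constants lie in a space of dimension $r+2$. The coefficients do not depend on $j$, so Lemma \ref{Lem:alt} gives relations of the same kinds in $\fQ$. Hence $\rho=\rho'=r$.

A minimal top-degree of $\fQ$ with $r+1$ nonzero entries belongs to a circuit polynomial, which divides a quadratic relation. Any other dominates the top-degree of an affine linear relation, and so equals it. Thus Proposition \ref{Prop:width} applies with the given $M$, and Theorem \ref{Thm:two}(ii) gives the lower bound.
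\end{proof}

\section{Top-Degrees of Doubly Exponential Width}\label{sec:lower}
In this section $K$ is algebraically closed.

\begin{Thm}\label{Thm:lower}
Let $r\ge0$, $m\ge12r+7$ and $p\ge2m$ be integers. There is a column-stable prime ideal $\fP\subset K[X_{ij}:i\in[m],\,j\in\NN]$ such that:
\begin{itemize}
\item[(i)] its matroid is a one-sided bipartite graph matroid limit with $\beta_m=1$, whose circuits have at most two columns;
\item[(ii)] its circuit polynomials have total degree at most $\Delta=(p+1)^{5m}$;
\item[(iii)] it has a minimal top-degree with exactly $p^{2^r}+1$ columns.
\end{itemize}
For large $m$ and $r=\lfloor(m-7)/12\rfloor$, it follows that $w_\fP(m)>(\Delta+1)^{2^{m/13}}$.
\end{Thm}

The proof comes after two constructions. The first is a small linear system whose solutions of bounded top-degree form a very long chain. The second turns such a system into an irreducible variety.

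\subsection{Registers}

\begin{Def}
A \emph{system} consists of variables $t=(t_1,\dots,t_n)$, a degree vector $\delta$, and homogeneous linear equations over $K[t]$ in finitely many unknowns. Its \emph{nullity} is the dimension of its solution space over $K(t)$. A \emph{bounded solution} is one in which every unknown is a polynomial of top-degree at most $\delta$. To \emph{bound} a linear expression means to add a new unknown and to equate it to that expression.

A system is a \emph{register of length $\Lambda$} if its $K$-space of bounded solutions has linear coordinates $g_0,\dots,g_\Lambda$ in which four distinguished unknowns take the form
\[
P=g_0,\qquad Q=g_\Lambda,\qquad G=\sum_{i=0}^{\Lambda-1}g_i\mu_i,\qquad H=\sum_{i=0}^{\Lambda-1}g_{i+1}\mu_i,
\]
for distinct monomials $\mu_0,\dots,\mu_{\Lambda-1}$ in $t$.
\end{Def}

\begin{Lem}\label{Lem:reg}
For $p\ge2$ and $r\ge0$ there is a register of length $p^{2^r}$ with $2r+1$ variables, $25r+8$ unknowns, nullity at most $8r+3$, and coefficients of total degree at most $p$.
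\end{Lem}
\begin{proof}
For $r=0$ take one variable $t$ with degree bound $p$. Impose $P+tH=G+t^pQ$, and bound $t^pP$, $t^pQ$, $tG$ and $tH$. In a bounded solution, $P$ and $Q$ are constants, and $G$ and $H$ have degree less than $p$. The coefficients of $P+tH$ are the required coordinates.

Given a register of length $\Lambda$, we build one of length $\Lambda^2$. Add a variable $u$ with degree bound $2$ and a variable $v$ with degree bound $\Lambda$. The old equations do not involve $u$ or $v$. So their bounded solutions are described as before, except that the $g_i$ are now polynomials in $u,v$ within these bounds. Write $g_i=\sum_{c=0}^2g_i^{(c)}u^c$ with $g_i^{(c)}\in K[v]$.

For each $X\in\{P,Q,G,H\}$ add unknowns $X_0,X_1,X_2$, impose $X=X_0+uX_1+u^2X_2$, and bound each $u^2X_c$. In a bounded solution, $X_c$ is then free of $u$ and equals the coefficient of $u^c$ in $X$. Finally, bound $vG_2$ and impose
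\[
H_0=vG_0,\qquad H_1=vG_1,\qquad P_0+vQ_2=P_2+Q_1 .
\]

The first two equations say that $g_i^{(c)}=v^ig_0^{(c)}$ for $c=0,1$. The degree bound on $g_\Lambda^{(c)}$ then holds exactly when $g_0^{(c)}\in K$. The third equation becomes
\begin{equation}\label{eq:carry}
g_0^{(0)}+v\,g_\Lambda^{(2)}=g_0^{(2)}+v^\Lambda g_0^{(1)} .
\end{equation}
The bound on $vG_2$ says that $\deg g_i^{(2)}<\Lambda$ for $i<\Lambda$, and \eqref{eq:carry} forces the same for $i=\Lambda$. Write $g_i^{(2)}=\sum_{j=0}^{\Lambda-1}g_{i,j}v^j$. Then \eqref{eq:carry} is equivalent to
\[
g_0^{(0)}=g_{0,0},\qquad g_{\Lambda,j-1}=g_{0,j}\quad(0<j<\Lambda),\qquad g_0^{(1)}=g_{\Lambda,\Lambda-1},
\]
and there are no further conditions. So $g'_{i+j\Lambda}=g_{i,j}$ defines coordinates $g'_0,\dots,g'_{\Lambda^2}$ on the bounded solutions. The unknowns $P_0,P_1,G_2,H_2$ have the required form, with $\mu'_{i+j\Lambda}=\mu_iv^j$ for $0\le i,j<\Lambda$.

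This step adds two variables and $25$ unknowns. Over the fraction field, all new unknowns are determined by the old ones and the eight unknowns $X_1,X_2$. So the nullity grows by at most $8$.
\end{proof}

\subsection{From a Register to a Variety}
Let $r,m,p$ be as in Theorem \ref{Thm:lower}. Take the register of Lemma \ref{Lem:reg}, with length $\Lambda=p^{2^r}$, degree vector $\delta$, $n=2r+1$ variables $t$ and $\nu=25r+8$ unknowns. Adjoin an indeterminate $b$ and the equation $H=bG$, and let $A$ be the coefficient matrix of the resulting system. For bounded solutions with coefficients in $K(b)$, the new equation says $g_{i+1}=bg_i$. So these solutions are the $K(b)$-multiples of
\begin{equation}\label{eq:chain}
\sum_{i=0}^\Lambda b^i\gamma_i,
\end{equation}
where $\gamma_0,\dots,\gamma_\Lambda\in K[t]^\nu$ is the basis dual to the coordinates $g_i$.

Let $\Omega=K(b,t)$ and $R=\dim_\Omega\ker A$, so that $1\le R\le8r+3$. Put $s=m-n\ge10r+6$ and $\rho=s-R-1$. Then $R+n+1<s$ and $\nu\le2^s$. Take new variables $z_1,\dots,z_s$, and let $V\subset K[z]$ be the space of polynomials of degree at most $1$ in each. We make the following choices in turn.
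\begin{itemize}
\item Choose a general $y=(y_1,\dots,y_\nu)\in V^\nu$. Its entries are linearly independent.
\item Choose general $\varphi_0,\dots,\varphi_n\in K[b,t,z]$ of degree at most $1$ in $b$ and in each $t_i$, and at most $2$ in each $z_i$.
\end{itemize}
Let $Z_0\subset(\PP^1_\Omega)^s$ be cut out by the forms $g\cdot y$ with $g\in\ker A$. Let $Z\subset Z_0$ be cut out by the $\varphi_i$. Let $\calY\subset\Aff^{1+m}_K$ be the closure of $Z\cap\Aff^s_\Omega$ in the space with coordinates $(b,t,z)$.

We use Bertini's theorems \cite{Jou} in the following form. A general hyperplane section of an embedded smooth variety is smooth, and one of an irreducible variety of dimension at least $2$ is irreducible.

\begin{Lem}\label{Lem:var}
\begin{itemize}
\item[(i)] $Z_0$ and $Z$ are geometrically integral complete intersections of codimensions $R$ and $R+n+1$, and both meet $\Aff^s_\Omega$.
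\item[(ii)] The elements of $\Omega\otimes V$ that vanish on $Z$ are exactly the $g\cdot y$ with $g\in\ker A$.
\item[(iii)] $\calY$ has dimension $\rho+1$, and any $\rho+1$ of its coordinates are algebraically independent over $K$.
\end{itemize}
\end{Lem}
\begin{proof}
Write $\calO(j)$ for $\calO(j,\dots,j)$. Fix a $K$-point of the $(b,t)$-space at which $A$ has its generic rank, so that $\ker A$ is a subbundle near it. At this point the equations are $R$ general sections of $\calO(1)$ and $n+1$ general sections of $\calO(2)$. By Bertini, the two fibers there are smooth complete intersections that meet $\Aff^s$. The locus where the Jacobian drops rank has closed image, and smooth morphisms are open. So the same holds for the generic fibers $Z_0$ and $Z$.

The Koszul resolution of either ideal sheaf $\mathcal I$ has terms $\mathcal K_i$ with $1\le i<s$, where $\mathcal K_i$ is a sum of sheaves $\calO(-j)$ with $j\ge i$. By the K\"unneth formula, $H^i(\calO(-j))=0$ for $j\ge1$ and $i<s$. Thus $H^i(\mathcal K_i)=0$ for all $i$, which gives $H^1(\mathcal I)=0$. So both schemes are geometrically connected and, being smooth, geometrically integral. Similarly $H^{i-1}(\mathcal K_i(1))=0$ for $i\ge2$, so $H^0(\mathcal K_1(1))\to H^0(\mathcal I(1))$ is onto. This proves (i) and (ii).

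Any $R$ ample divisors in $(\PP^1)^R$ have a common point, so $Z_0$ maps onto the product of any $s-R$ of the factors. Let $\calY_0\subset\Aff^{1+m}_K$ be the closure of $Z_0\cap\Aff^s_\Omega$. On $\calY_0$, the coordinates $b,t$ together with any $s-R=\rho+1$ of the $z_i$ form a transcendence basis. In particular, every projection of $\calY_0$ to $\rho+1$ coordinates is dominant.

Now cut $\calY_0$ by $\varphi_0,\dots,\varphi_n$ in turn. Before each cut the dimension exceeds $\rho+1$. By Bertini, each cut gives an irreducible set of dimension one less. It also meets a fixed general fiber of each projection in a nonempty set of dimension one less, so the projections stay dominant. The final set has dimension $\rho+1$. It is irreducible with generic fiber $Z\cap\Aff^s_\Omega$ over the $(b,t)$-space, so it equals $\calY$. This proves (iii).
\end{proof}

\subsection{Circuits and Top-Degrees of the Example}

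\begin{proof}[Proof of Theorem \ref{Thm:lower}]
Let $B$ be the $K(b)$-subalgebra of the function field $\Omega(Z)$ generated by the $m$ coordinates $t,z$. By Lemma \ref{Lem:var}(i), the extension $\Omega(Z)/K(b)$ is regular, so the tensor powers of $B$ over $K(b)$ are domains. Let $\fP$ be the kernel of the map
\[
K[X_{ij}]\longrightarrow B\otimes_{K(b)}B\otimes_{K(b)}\cdots
\]
that sends column $j$ to $(t,z)$ in the $j$-th factor. It is prime and column-stable.

(i) Let a finite set $S$ have $s_j$ elements in column $j$. By Lemma \ref{Lem:var}(iii), its entries have transcendence degree $\sum_j\min(s_j,\rho)$ over $K(b)$, and $b$ is algebraic over any $\rho+1$ entries of one column. Hence
\[
\rk S=\min\Bigl(\#S,\ 1+\sum_j\min(s_j,\rho)\Bigr).
\]
This is invariant under row and column permutations, and $\beta_m=1$. A circuit consists of $\rho+2$ elements of one column, or of $\rho+1$ elements in each of two columns.

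(ii) Over $\Omega$, the condition that $g\cdot y(z)=0$ for all $g\in\ker A$ means that $y(z)=A^\top\lambda$ for some vector $\lambda$. Take these $\nu$ equations and the $n+1$ equations $\varphi_i=0$, once in variables $(b,t,z,\lambda)$ and once in $(b,t',z',\lambda')$. In all there are $54r+20\le5m$ equations of degree at most $p+1$.

The generic fiber of their zero set over the $(b,t,t')$-space is a bundle of affine spaces over a product of two geometrically integral varieties. Its closure is therefore an irreducible component of the zero set. This component projects densely onto the variety of the first two columns of $\fP$. By B\'ezout's inequality its degree is at most $(p+1)^{5m}$, and passing to the closure of a linear image does not increase degree \cite{Heintz}. By (i), the hypersurface of each circuit polynomial is such an image.

(iii) Let $d=(\delta,1,\dots,1)$, and let $V_d\subset K[t,z]$ be the space of polynomials of top-degree at most $d$. By Lemma \ref{Lem:var}(ii), an element of the kernel of $K(b)\otimes V_d\to B$ has the form $g\cdot y$ with $g\in\ker A$. The entries of $y$ are linearly independent over $K$, so $g$ is a bounded solution with coefficients in $K(b)$. By \eqref{eq:chain}, the kernel is spanned by
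\[
f_b=\sum_{i=0}^\Lambda b^if_i,\qquad\text{where the } f_i=\gamma_i\cdot y\in V_d\text{ are linearly independent over }K .
\]
Hence $\det\bigl(f_i(X_j)\bigr)_{0\le i\le\Lambda,\ 1\le j\le\Lambda+1}$ is a nonzero element of $\fP$, and each column of its top-degree is at most $d$. Choose a minimal top-degree below this one. To show that it has all $\Lambda+1$ columns, it suffices by symmetry to show that $\fP\cap V_d^{\otimes\Lambda}=0$, where the $j$-th factor is placed in column $j$.

Let $\Theta$ lie in this intersection. Over $K(b)$, it is a sum of tensors that each have $f_b$ as one factor. Specialize this identity at distinct $b_0,\dots,b_\Lambda\in K$ at which its coefficients have no poles. By the Vandermonde determinant, $f_{b_0},\dots,f_{b_\Lambda}$ are linearly independent. Extend them to a basis of $V_d$, and expand $\Theta$ in the product basis. The specialization at $b_i$ shows that every basis tensor occurring in $\Theta$ has $f_{b_i}$ as a factor. There are $\Lambda+1$ values of $i$ and only $\Lambda$ factors, so $\Theta=0$.

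For the last assertion, $\Delta+1\le p^{10m}$ gives $w_\fP(m)>(\Delta+1)^{2^r/(10m)}$, and $2^r/(10m)\ge2^{m/13}$ for large $m$.
\end{proof}

\begin{Rem}
Theorems \ref{Thm:one} and \ref{Thm:lower} show that the worst case for column-stable prime ideals is $(\Delta+1)^{2^{\Theta(m)}}$ when $\Delta$ is large relative to $m$. They do not determine the constant in the top exponent. In the examples the matroid is invariant under row permutations, but the ideal need not be. We do not know whether row-stable prime ideals on $m$ rows can also have doubly exponential width.
\end{Rem}

\end{document}
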